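# Long Rollouts Cover Their Own Edge: A Tight Horizon Threshold for Value Learning Without Conservatism

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline model-based reinforcement learning (RL) trains a critic on truncated rollouts, whose last targets are values that may never be trained. Ni et al. (2026) found that very long rollouts control value overestimation without any penalty, and attributed this to the discount $\gamma^H$ on the error at the truncation point. Under function approximation, however, the critic produces that error itself and can amplify it without limit. We ask how long a rollout must be to rule out this feedback. For world models of rank $d$, the answer is $\Theta(d/(1-\gamma))$. Once $H>16d/(1-\gamma^2)$, the Bellman operator contracts in the norm of the rollout data, for every Markov policy and start distribution. Temporal-difference (TD) learning is then stable for all linear features, and values stay bounded on average even when the policy and features change arbitrarily. For models with $n$ latent states, the threshold is $(1-O(n^{-1/2}))\,n/(1-\gamma^2)$. The main tool is a new inequality: every stochastic matrix of rank $d$ satisfies $P^H\le\frac{16d}{H}(P+\dots+P^H)$ entrywise.

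## 1 Introduction

An offline model-based agent fits a world model to a dataset and learns values from rollouts that branch off the data (Janner et al., 2019; Yu et al., 2020). Each rollout is cut after $H$ steps, and the critic bootstraps at the cut. Sims et al. (2024) showed that values can then explode even when the model is exact. They traced the failure to *edge-of-reach* states, which appear in targets but are never updated, and treated it with pessimism.

Ni et al. (2026) offer a different remedy. Their algorithm, NEUBAY, drops explicit conservatism and rolls out for hundreds of steps. Their Appendix C bounds the value error at the start of a rollout in the form
$$\sum_{t=0}^{H-1}\gamma^t\delta_t+\gamma^H e_H,\tag{1}$$
where the $\delta_t$ are TD errors and $e_H$ is the critic's error at the cut.

This bound takes $e_H$ as given. When parameters are shared across states, $e_H$ depends on the targets, and the targets depend on $e_H$. If this loop is unstable, a fixed factor $\gamma^H$ cannot contain it. We therefore ask: **is there a rollout length beyond which the loop is stable for every dataset and every choice of features, and what determines it?**

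One might expect the answer to depend on the mixing time or on the smallest visitation probability. We show that it is set by the *rank* of the world model and the discount factor.

| World model | TD can diverge if | TD is always stable if |
|---|---|---|
| rank $d$ | $H<\frac{d-4\sqrt d}{1-\gamma^2}$ | $H>\min\left\{\frac{16d}{1-\gamma^2},\ d^2+\frac{d}{1-\gamma^2}\right\}$ |
| $n$ latent states | $H<\frac{n-4\sqrt n}{1-\gamma^2}$ | $H>\frac{n}{1-\gamma^2}$ |

The critic's features need not be related to the factors of the model. We assume no realizability, Bellman completeness, coverage or ergodicity.

The upper bounds come from a property we call *self-coverage*: no state is more than $16d$ times as likely at the last step of a rollout as at a uniformly chosen step. A bound of this kind in terms of the number of states is known for continuous-time chains (O'Cinneide, 1999; Yao, 2002). Replacing the number of states by the rank is our main technical contribution. We also apply the result to three design choices of NEUBAY. For example, keeping one ensemble member for a whole rollout makes the threshold independent of the ensemble size, while resampling at every step does not.

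## 2 Background on Value Learning from Rollouts

**World models.** Let $\mathcal X=\mathcal S\times\mathcal A$ be finite. No bound below depends on its size. A world model has transition probabilities $m(s'\mid x)$ and rewards $|r(x)|\le r_{\max}$, and the discount is $\gamma\in(0,1)$. A Markov policy $\pi$ induces the stochastic matrix
$$P(x,x')=m(s'\mid x)\,\pi(a'\mid s'),\qquad x'=(s',a').$$
The Bellman operator is $\mathcal TQ=r+\gamma PQ$. Its fixed point $Q^\pi$ is the value of $\pi$ in the model.

The model has **rank $d$** if the matrix $m$ has rank at most $d$. It has **$n$ latent states** if $m$ is a product of two stochastic matrices with inner dimension $n$ (Agarwal et al., 2020). Both properties pass to $P$ for every $\pi$. A model with $n$ latent states has rank $n$. In the other direction, rank $3$ can already require arbitrarily many latent states (Beasley and Laffey, 2009).

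**Rollout data.** A rollout $x_0,\dots,x_H$ starts from an arbitrary distribution $\mu$ and follows $P$. A training pair is $(x,x')=(x_t,x_{t+1})$, with $t$ uniform on $\{0,\dots,H-1\}$. The input $x$ and the target $x'$ have laws
$$\xi=\frac1H\sum_{t=0}^{H-1}\mu P^t,\qquad \xi'=\frac1H\sum_{t=1}^{H}\mu P^t.$$
We write $\|f\|_\xi^2=\sum_x\xi(x)f(x)^2$. Inequalities between matrices or measures are entrywise.

**Stability.** For a linear critic $Q_w=w^\top\phi$, TD learning updates
$$w\leftarrow w+\eta\,\big(r(x)+\gamma Q_w(x')-Q_w(x)\big)\phi(x).\tag{2}$$
Its mean dynamics are governed by $A=\mathbb E[\phi(x)(\phi(x)-\gamma\phi(x'))^\top]$. TD is *stable* if all eigenvalues of $A$ have positive real part.

**Definition 1.** A horizon $H$ is **safe** for a class of models if TD is stable for every model in the class, every $\pi$ and $\mu$, and all features that are linearly independent on the support of $\xi$.

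Our negative examples have zero rewards and a single feature with $A<0$. With independent samples, $\mathbb Ew_i=(1+\eta|A|)^iw_0$, so TD *diverges* for every step size $\eta>0$ and every $w_0\ne0$.

## 3 Illustrative Example for Divergence Within Reach

**The chain.** Consider a line of $43$ states with zero rewards. Each of the first $40$ states advances with a small probability $\vartheta$ and otherwise stays put. They are followed by $y\to z\to\text{sink}$, with deterministic moves. As in Tsitsiklis and Van Roy (1996), let $\phi(y)=1$ and $\phi(z)=2$, and let $\phi=0$ elsewhere. Rollouts start at the first state and have length $H=51$.

Every state can be reached by step $42$, so every state is trained and none is edge-of-reach. As $\vartheta\to0$, the expected numbers of updates at $y$ and $z$ are asymptotic to $\vartheta^{40}\binom{50}{40}$ and $\vartheta^{40}\binom{49}{40}$, whose ratio is $5$. Hence
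$$A/\xi(y)\to(1-2\gamma)+\tfrac45,$$
which is negative for $\gamma>0.9$. At $\gamma=0.99$, each round of least-squares fitted evaluation multiplies the values by about $1.1$.

**What matters is the growth of visitation at the cut.** The state $z$ is a target five times as often as it is an input, because its probability is still rising steeply when the rollout ends. Behind $k$ slow states, this ratio is about $H/(H-k)$. Discounting can absorb a ratio below $\gamma^{-2}$, which suggests the condition $H>k/(1-\gamma^2)$. The next section shows that no model of rank $k$ behaves worse, up to a constant factor.

## 4 A Horizon Threshold Set by Rank

### 4.1 Why Do Long Rollouts Cover Their Own Edge?

**Theorem 1 (Self-coverage).** *Let $P$ be a stochastic matrix and $H\ge1$. Then*
$$P^H\le\varepsilon\sum_{t=1}^HP^t\tag{3}$$
*in each of the following cases:*

- *(a) $P$ has rank at most $d$, and $\varepsilon=16d/H$;*
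- *(b) $P$ has $n$ latent states, and $\varepsilon=n/H$;*
- *(c) $P$ has rank at most $d$, $H>d^2$, and $\varepsilon=d/(H-d^2)$.*

*Proof sketch.* For (a), fix an entry and let $K$ be the ratio of $\sum_{t=1}^HP^t$ to $P^H$ at that entry. We sample a path conditioned on its two endpoints and use it to select and rescale an $H\times H$ submatrix of $P$ with unit diagonal. Entries above the diagonal correspond to shortcuts, which produce shorter paths, so their row sums have mean $O(K)$. Entries below the diagonal correspond to detours. A telescoping argument shows that their row sums are $O(K)$ with constant probability. A nonnegative matrix with these properties has rank $\Omega(H/K)$. Parts (b) and (c) follow by cutting loops out of paths. The full proofs are in Appendix B.

**Remark 1.** The spectrum alone cannot give (a). Entries of $P^t$ satisfy a linear recurrence of order $d$ with roots in the closed unit disc. So does the nonnegative sequence $a_t=q(t/H)^2$, for any polynomial $q$ of degree $k$, with $d=2k+1$. As $H\to\infty$, the ratio $Ha_H/\sum_{t=1}^Ha_t$ tends to $q(1)^2/\int_0^1q^2$. Expanding in Legendre polynomials shows that this can equal $(k+1)^2>d^2/4$.

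### 4.2 What Does Self-Coverage Give the Critic?

Suppose that (3) holds with $\varepsilon<1-\gamma^2$, and set $\beta=\gamma/\sqrt{1-\varepsilon}<1$. Rearranging (3) gives
$$(1-\varepsilon)\sum_{t=1}^HP^t\le\sum_{t=1}^{H-1}P^t.\tag{4}$$
The law of the targets is therefore dominated by the law of the inputs:
$$\xi'\le\frac{\xi}{1-\varepsilon}.\tag{5}$$
This takes the place of stationarity in the classical analysis of on-policy TD.

**Theorem 2 (Evaluation).** *Under this assumption, the following hold for every $\mu$.*

- *(i) $\mathcal T$ is a $\beta$-contraction in $\|\cdot\|_\xi$, and $w^\top Aw\ge(1-\beta)\|Q_w\|_\xi^2$ for all features. In particular, $H$ is safe.*
- *(ii) Least-squares fitted evaluation over any nonempty closed convex class $\mathcal F\subset L^2(\xi)$ converges geometrically. Its limit is within $(1-\beta)^{-1}\min_{f\in\mathcal F}\|f-Q^\pi\|_\xi$ of $Q^\pi$.*
- *(iii) Every function $Q$ satisfies*
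$$\|Q-Q^\pi\|_{\mu P^H}\le\sqrt{\frac{\varepsilon H}{1-\varepsilon}}\cdot\frac{\|Q-\mathcal TQ\|_\xi}{1-\beta}.$$

**The free term in (1) is now controlled.** For rank $d$ and $H\ge32d/(1-\gamma^2)$, we have $1-\varepsilon\ge(1+\gamma^2)/2\ge\gamma$, so $1-\beta\ge1-\sqrt\gamma\ge(1-\gamma)/2$. Part (iii) then bounds the root-mean-square error at the cut by
$$\frac{12\sqrt d}{1-\gamma}\,\|Q-\mathcal TQ\|_\xi.$$
No critic, neural or otherwise, can have a small Bellman residual on its rollouts and a large error at their edge.

**Policy improvement and feature learning.** Sims et al. (2024) observed that an improving policy seeks out overestimated edge states. The next result allows this behavior. At iteration $i$, choose an ensemble member, a policy $\pi_i$, a start distribution $\mu_i$ and features $\phi_i$ with $\|\phi_i(\cdot)\|_2\le1$. These choices may depend on the past in any way. Draw a pair $(x_i,x_i')$ from a fresh rollout and apply (2) to $Q_i=w_i^\top\phi_i$. This covers the linear head of a deep critic with normalized features, however the lower layers are trained. If $\pi_i$ is greedy for $Q_i$, the update is Q-learning.

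**Theorem 3 (No value explosion).** *Suppose that (3) holds with the same $\varepsilon<1-\gamma^2$ for all members and policies, and let $0<\eta\le(1-\beta)/8$. Then for every $J\ge1$,*
$$\frac1J\sum_{i=0}^{J-1}\mathbb E\,Q_i(x_i)^2\le\frac{5r_{\max}^2}{(1-\beta)^2}+\frac{2\|w_0\|_2^2}{\eta(1-\beta)J}.$$

For rank $d$ and $H\ge32d/(1-\gamma^2)$, the long-run root-mean-square value is thus at most $4.5\,r_{\max}/(1-\gamma)$. No penalty, clipping or target network is used. Theorems 2 and 3 are proved in Appendix C.

### 4.3 Can the Rollouts Be Shorter?

**Theorem 4 (Lower bound).** *Let $\gamma\in(0,1)$ and $1\le H<(n-4\sqrt n)/(1-\gamma^2)$. There are a model with at most $n$ states and one action, a start state, and a single feature for which TD diverges. If $H\ge n$, every state of this model has positive probability under $\xi$.*

The proof, in Appendix D, replaces the states $y,z$ of Section 3 by about $2\sqrt n$ states that carry a slowly varying feature.

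**Remark 2.** The factor $1/(1-\gamma)$ is needed even at rank one. Start at $y$, move to an absorbing state $z$, and set $\phi(y)=\gamma/2$ and $\phi(z)=1$. Then $HA=-\gamma^2/4+(H-1)(1-\gamma)$, which is negative whenever $H<1/(4(1-\gamma))$. Together with Theorems 1, 2 and 4, this shows that the threshold is $\Theta(d/(1-\gamma))$, uniformly over $d\ge1$ and $\gamma\in(0,1)$. Letting $d$ grow shows that no horizon is safe for all world models.

## 5 What Matters in the Rollout Design?

The bound on $w^\top Aw$ and Theorem 3 use only inequality (5). We can therefore test a sampling scheme by checking whether it preserves (5). Proofs are in Appendix E.

**Keeping one model per rollout removes the dependence on ensemble size.** NEUBAY keeps the sampled member fixed because its Bayesian objective requires this. Stability gives a second reason.

**Proposition 1.** *Consider an ensemble of $N$ models, each with $n$ latent states.*

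- *(a) If one member is drawn per rollout, every $H>n/(1-\gamma^2)$ is safe.*
- *(b) If a member is drawn uniformly at each step, every $H>(N-1)n+n/(1-\gamma^2)$ is safe, and no $H\le N(n-1)$ is safe.*

**A long average horizon is not enough.** NEUBAY stops a rollout when the model's uncertainty crosses a threshold. It also gives real transitions a fixed total weight $\kappa$. In the worst case, either choice can undo self-coverage.

**Proposition 2.** *In the positive statements below, assume (3) with $\varepsilon<1-\gamma^2$.*

- *(a) Truncation at a bounded stopping time $\tau$ can make TD diverge in a three-state model, however long the typical rollout is. Running $H$ further steps after $\tau$, with all transitions weighted equally, restores (5).*
- *(b) Give real pairs total weight $\kappa\in(0,1)$, and start $H$-step rollouts from the law of their targets. Then (5) holds if $\kappa\le1/(H+1)$. TD can diverge in a three-state model if $H>4(1-\kappa)/(\gamma^2\kappa)$.*

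Part (b) identifies a cost of long rollouts. At a fixed $\kappa$, they reduce the weight of the first imagined step, which is where the real transitions bootstrap.

## 6 Discussion

**Scope.** The results are worst-case statements about values inside the model, and they do not address model error. They concern Markov policies and critics, as in the Markov variant of NEUBAY, with rollouts from the current policy. They do not cover recurrent critics, replay from old policies, or Gaussian world models, which generally have infinite rank. The lower bound uses rare transitions, so typical tasks may need far shorter rollouts.

**Conclusion.** A long rollout discounts the error at its edge, and in a low-rank model it also trains the states that appear there. The second effect rules out divergence once the horizon is a constant multiple of $d/(1-\gamma)$, and this order cannot be improved.

**Future work.** We do not know whether the constant $16$ in Theorem 1(a) can be lowered to $1$. Part (c) shows that it tends to $1$ when $H\gg d^2$. It would also be useful to find conditions on recurrent critics under which a similar threshold exists.

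## References

- Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
- Beasley, L. B. and Laffey, T. J. Real rank versus nonnegative rank. *Linear Algebra and its Applications*, 2009.
- Bhandari, J., Russo, D., and Singal, R. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.
- Brandfonbrener, D. and Bruna, J. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.
- Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519, 2021.
- Hallak, A., Tamar, A., Munos, R., and Mannor, S. Generalized emphatic temporal difference learning: Bias-variance analysis. *AAAI*, 2016.
- He, Q.-M., Horváth, G., Horváth, I., and Telek, M. Moment bounds of PH distributions with infinite or finite support based on the steepest increase property. *Advances in Applied Probability*, 2019.
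- Janner, M., Fu, J., Zhang, M., and Levine, S. When to trust your model: Model-based policy optimization. *NeurIPS*, 2019.
- Kim, M. and Sreenath, K. In-distribution imagination for model-based offline reinforcement learning. arXiv:2609.38673, 2026.
- Kolomeytsev, Y. A convergence framework for deep V-learning: Error propagation and sharp action-gap bounds. arXiv:2609.18782, 2026.
- Kolter, J. Z. The fixed points of off-policy TD. *NeurIPS*, 2011.
- Munos, R. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 2007.
- Ni, T., Derman, E., Jain, V., Taboga, V., Ravanbakhsh, S., and Bacon, P.-L. Long-horizon model-based offline reinforcement learning without explicit conservatism. *ICML*, 2026. arXiv:2512.04341.
- Norris, J., Peres, Y., and Zhai, A. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.
- O'Cinneide, C. A. Phase-type distributions: Open problems and a few properties. *Stochastic Models*, 1999.
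- Sims, A., Lu, C., Foerster, J. N., and Teh, Y. W. The edge-of-reach problem in offline model-based reinforcement learning. *NeurIPS*, 2024.
- Tsitsiklis, J. N. and Van Roy, B. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.
- Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
- Yao, R. A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models*, 2002.
- Yu, T., et al. MOPO: Model-based offline policy optimization. *NeurIPS*, 2020.

## A Related Work

**Rollout length and value estimation.** The closest works are Sims et al. (2024) and Ni et al. (2026), whose bounds propagate a given error from the cut. We bound that error by the training residual and determine when it can grow without limit. Theorem 4 also shows that eliminating edge-of-reach states is not sufficient: the safe horizon can be longer by a factor of about $1/(1-\gamma^2)$. Work on where to truncate, such as Kim and Sreenath (2026), addresses the complementary question of model reliability.

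**Stability of TD.** Tsitsiklis and Van Roy (1997) proved contraction under the stationary distribution. Once (5) is available, Theorem 2 follows their argument. Kolter (2011) gives a feature-dependent condition on the sampling distribution. Error-propagation analyses take concentrability coefficients as inputs (Munos, 2007; Kolomeytsev, 2026), whereas Theorem 1 derives one.

Geometric weights $\xi\propto\sum_t\lambda^t\mu P^t$ with $\gamma^2<\lambda<1$ give a contraction for every $P$ (Hallak et al., 2016). They correspond to rollouts of unbounded length, while our threshold concerns a fixed cutoff. The proof of Theorem 3 adapts the parameter-norm argument of Brandfonbrener and Bruna (2020) and the drift estimates of Bhandari et al. (2018). Both were developed for on-policy evaluation of a fixed policy.

**Inequalities for Markov chains.** The *steepest increase* property, conjectured by O'Cinneide (1999) and proved by Yao (2002), says that $f(t)/t^{n-1}$ is nonincreasing when $f$ is the absorption density of a continuous-time chain with $n$ transient states (see also He et al., 2019). It implies $tf(t)\le n\int_0^tf$. Theorem 1(b) is a discrete-time counterpart, and we do not claim its idea as new.

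Norris, Peres and Zhai (2014) proved that a hitting time $\tau$ in an $n$-state chain satisfies $\Pr(\tau=t)\le n/t$. Redirecting the target to a new absorbing state raises the rank by at most one, so Theorem 1(a) gives
$$\Pr(\tau=t)\le\frac{16(d+1)}{t}\Pr(\tau\le t)$$
for chains of rank $d$ with any number of states. We know of no earlier relative bound of this kind in terms of rank.

**Low-rank MDPs.** Dann et al. (2021) use the Cayley–Hamilton recurrence to extrapolate expected rewards from the first $3d$ steps, with error amplification of order $(H/d)^{2d}$. Remark 1 explains why the recurrence cannot yield our bound. Slow birth chains appear in their lower bound and in Norris et al. (2014), and they are also a component of ours.

## B Proof of Theorem 1

### B.1 Models of Low Rank

Fix $x^\circ,y^\circ$ with $P^H(x^\circ,y^\circ)>0$. Other entries satisfy (3) trivially. Write
$$\alpha_t(x)=P^t(x^\circ,x),\qquad\omega_t(x)=P^t(x,y^\circ),\qquad a_t=P^t(x^\circ,y^\circ),\qquad K=\frac1{a_H}\sum_{t=1}^Ha_t.$$
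Then $\sum_x\alpha_s(x)\omega_t(x)=a_{s+t}$. We must show that $H\le16dK$.

**The conditioned path.** Let $X_0,\dots,X_H$ be the chain started at $x^\circ$ and conditioned on $X_H=y^\circ$. The law of $X_j$ is $\alpha_j\omega_{H-j}/a_H$. For $j<i$, given $X_i=y$, the segment $(X_j,\dots,X_{i-1})$ has law
$$\frac{\alpha_j(x_j)P(x_j,x_{j+1})\cdots P(x_{i-1},y)}{\alpha_i(y)}.\tag{6}$$
In particular, the predecessor $X_{i-1}$ has law $c_i(x\mid y)=\alpha_{i-1}(x)P(x,y)/\alpha_i(y)$.

**Resampled predecessors.** Given the whole path, draw two independent samples $Y_i^1,Y_i^2$ from $c_i(\cdot\mid X_i)$ for each $1\le i\le H$. Let $Y_i$ be the one with the larger value of $P(\cdot,X_i)$, choosing $Y_i^1$ in a tie. For $1\le i,j\le H$, define
$$B_{ij}=\frac{\alpha_i(X_i)}{P(Y_i,X_i)}\cdot\frac{P(Y_i,X_j)}{\alpha_j(X_j)},\qquad R_i=\sum_{j=1}^HB_{ij}.$$
All denominators are positive almost surely. We also use the weights
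$$G_i=g\left(\sum_{l=0}^{i-1}\frac{P(X_l,X_i)}{P(Y_i,X_i)}\right),\qquad g(u)=\max\Big\{0,\,1-\frac{u}{6K}\Big\}.$$

*Proof of Theorem 1(a).* The matrix $B$ is nonnegative with unit diagonal. It is obtained from $P$ by selecting rows and columns, possibly with repetition, and rescaling them. Hence its rank is at most $d$. Dividing row $i$ by $R_i$ gives a stochastic matrix of the same rank, so Lemma 4 below yields
$$\sum_{i=1}^H\frac1{R_i}\le d.\tag{7}$$
Since $G_i\le1$, Lemmas 1 and 3 give $\mathbb E[G_i^2R_i]\le4K$. Lemma 2 gives $\mathbb EG_i\ge1/2$. By Cauchy–Schwarz,
$$\mathbb E\frac1{R_i}\ge\frac{(\mathbb EG_i)^2}{\mathbb E[G_i^2R_i]}\ge\frac1{16K}.$$
Taking expectations in (7) gives $H\le16dK$. ∎

**Lemma 1 (Shortcuts).** $\mathbb E\sum_{j\ge i}B_{ij}\le2K$.

*Proof.* The entry $B_{ij}$ is at most the sum of the two expressions obtained by putting $Y_i^1$ and $Y_i^2$ in place of $Y_i$. Given the path, each of these has mean at most
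$$\sum_x\frac{\alpha_{i-1}(x)P(x,X_j)}{\alpha_j(X_j)}=\frac{\alpha_i(X_j)}{\alpha_j(X_j)}.$$
Averaging over $X_j$ gives at most $\sum_y\alpha_i(y)\omega_{H-j}(y)/a_H=a_{H-j+i}/a_H$. For $j=i,\dots,H$, the indices $H-j+i$ are distinct and lie in $\{1,\dots,H\}$. These terms therefore sum to at most $K$. ∎

**Lemma 2 (The weight is often large).** $\mathbb EG_i\ge1/2$.

*Proof.* Let $W=\sum_{l=0}^{i-1}P(X_l,X_i)/P(X_{i-1},X_i)$. For $0\le l\le i-1$, the triple $(X_l,X_{i-1},X_i)$ equals $(x,x',y)$ with probability
$$\alpha_l(x)\,P^{i-1-l}(x,x')\,P(x',y)\,\omega_{H-i}(y)/a_H.$$
In the mean of the $l$-th term of $W$, the factor $P(x',y)$ cancels. The remaining sum over $x'$ is at most $1$, because $P$ is stochastic. So this mean is at most
$$\frac1{a_H}\sum_{x,y}\alpha_l(x)P(x,y)\omega_{H-i}(y)=\frac{a_{H-i+l+1}}{a_H}.$$
Summing over $l$ gives $\mathbb EW\le K$.

Given $X_i$, the variables $X_{i-1},Y_i^1,Y_i^2$ are independent and identically distributed. The event $E=\{P(X_{i-1},X_i)\le P(Y_i,X_i)\}$ therefore has probability at least $2/3$. On $E$ we have $G_i\ge g(W)$. Thus $G_i\ge\mathbf 1_E-W/(6K)$ always holds, and $\mathbb EG_i\ge\frac23-\frac16=\frac12$. ∎

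**Lemma 3 (Detours).** $\mathbb E\big[G_i^2\sum_{j<i}B_{ij}\big]\le2K$.

*Proof.* Condition on $X_i=y$ and $Y_i=x$. Given $X_i$, the variable $Y_i$ is independent of the path, so (6) still applies. Put $f(\cdot)=P(\cdot,y)/P(x,y)$, and fix $j=i-k$ with $1\le k<i$. Since $g$ is nonincreasing,
$$G_i\le g\big(f(X_j)+\dots+f(X_{i-1})\big).$$
When (6) is multiplied by $B_{ij}$, the factors $\alpha_j(x_j)$ and $\alpha_i(y)$ cancel. This leaves
$$\mathbb E[G_i^2B_{ij}\mid x,y]\le\sum_{z_1,\dots,z_k}P(x,z_1)P(z_1,z_2)\cdots P(z_{k-1},z_k)\,f(z_k)\,g\Big(\sum_{l=1}^kf(z_l)\Big)^2.$$
Let $Z_1,Z_2,\dots$ be the *unconditioned* chain started at $Z_0=x$, and let $S_k=f(Z_1)+\dots+f(Z_k)$ with $S_0=0$. The right side equals $\mathbb E[(S_k-S_{k-1})g(S_k)^2]$. Along every trajectory of $Z$,
$$\sum_{k\ge1}(S_k-S_{k-1})\,g(S_k)^2\le\int_0^\infty g(u)^2\,du=2K,$$
because the left side is a lower Riemann sum. Summing over $k$ and removing the conditioning proves the lemma. ∎

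**Remark 3.** Rank enters only through (7). Suppose that $P\le\tilde P\le\Lambda P$ for some matrix $\tilde P$ of rank $d$. Replace $P(Y_i,X_j)$ by $\tilde P(Y_i,X_j)$ in $B$, keeping the row and column scalings. The resulting matrix $\tilde B$, with row sums $\tilde R_i$, satisfies $1/R_i\le\Lambda\tilde B_{ii}/\tilde R_i$. So (3) holds with $\varepsilon=16\Lambda d/H$, even if $P$ has full rank.

### B.2 Sharp Constants

*Proof of Theorem 1(b).* Write $P=\Phi\Psi$ with stochastic factors, and let $M=\Psi\Phi$. Then $M$ is an $n\times n$ stochastic matrix, and $P^t=\Phi M^{t-1}\Psi$ for $t\ge1$. Since $\operatorname{tr}M^k\le n$, Lemma 5 gives $HM^{H-1}\le n\sum_{t=0}^{H-1}M^t$. Multiply by $\Phi$ on the left and by $\Psi$ on the right. ∎

*Proof of Theorem 1(c).* Write $P=\Phi\Psi$ with real factors of inner dimension $d$. The $d\times d$ matrix $\Psi\Phi$ equals $\sum_y\Psi(\cdot,y)\Phi(y,\cdot)$. By Carathéodory's theorem for cones, there is a diagonal matrix $\Omega\ge0$, supported on a set $I$ of at most $d^2$ indices, such that $\Psi\Omega\Phi=\Psi\Phi$.

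Let $M=(P\Omega)_{I,I}$, which is nonnegative. For $t\ge2$ and $k\ge1$,
$$P^t=(P\Omega)^{t-1}P=(P\Omega)_{\cdot,I}\,M^{t-2}\,P_{I,\cdot},\qquad\operatorname{tr}M^k=\operatorname{tr}(\Psi\Omega\Phi)^k=\operatorname{tr}P^k\le d.$$
Lemma 5 with $h=H-2\ge0$ now gives $(H-1-d^2)P^H\le d\sum_{t=2}^{H-1}P^t$. Adding $dP^H$ to both sides and using $d\ge1$ gives $(H-d^2)P^H\le d\sum_{t=1}^HP^t$. ∎

### B.3 Auxiliary Lemmas

**Lemma 4.** *A stochastic matrix of rank at most $d$ has trace at most $d$.*

*Proof.* It has at most $d$ nonzero eigenvalues, each of modulus at most $1$. ∎

**Lemma 5 (Loop cutting).** *Every nonnegative square matrix $M$ and every $h\ge0$ satisfy*
$$(h+1)M^h\le\sum_{k=0}^h\operatorname{tr}(M^k)\,M^{h-k}.$$

*Proof.* Give each walk the product of its entries of $M$ as its weight. The $(x,y)$ entry on the left is the total weight of walks $x=x_0,\dots,x_h=y$ with one marked time $i$. Let $j\le i$ be the first time at which the walk visits $x_i$. Cut out the closed walk $x_j,\dots,x_i$, which has length $k=i-j$. What remains is a walk from $x$ to $y$ of length $h-k$, and the product of the two weights equals the original weight.

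This map is injective, since the marked walk is recovered by inserting the closed walk at the first visit to its starting point. Closed walks of length $k$ have total weight $\operatorname{tr}M^k$. ∎

## C Proofs of Theorems 2 and 3

By (5), every function $f$ satisfies
$$\gamma\|f\|_{\xi'}\le\beta\|f\|_\xi.\tag{8}$$

*Proof of Theorem 2.* (i) Jensen's inequality gives $\|Pf\|_\xi\le\|f\|_{\xi'}$, so (8) makes $\mathcal T$ a $\beta$-contraction. By Cauchy–Schwarz and (8),
$$w^\top Aw=\|Q_w\|_\xi^2-\gamma\,\mathbb E[Q_w(x)Q_w(x')]\ge(1-\beta)\|Q_w\|_\xi^2.$$
For linearly independent features this is positive whenever $w\neq0$, so all eigenvalues of $A$ have positive real part.

(ii) Fitted evaluation iterates $\Pi\mathcal T$, where $\Pi$ is the projection onto $\mathcal F$. Since $\Pi$ is nonexpansive, $\Pi\mathcal T$ is a $\beta$-contraction. Its fixed point $\hat Q$ satisfies
$$\|\hat Q-Q^\pi\|_\xi\le\|\Pi\mathcal T\hat Q-\Pi\mathcal TQ^\pi\|_\xi+\|\Pi Q^\pi-Q^\pi\|_\xi\le\beta\|\hat Q-Q^\pi\|_\xi+\|\Pi Q^\pi-Q^\pi\|_\xi.$$

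(iii) Contraction gives $\|Q-Q^\pi\|_\xi\le\|Q-\mathcal TQ\|_\xi/(1-\beta)$. By (3) and (5), $\mu P^H\le\varepsilon H\xi'\le\frac{\varepsilon H}{1-\varepsilon}\xi$. Combine the two bounds. ∎

*Proof of Theorem 3.* Condition on the past and on the choices made at iteration $i$. Write $c=1-\beta$, $q^2=\mathbb EQ_i(x_i)^2$ and $\Delta=r(x_i)+\gamma Q_i(x_i')-Q_i(x_i)$. By (8),
$$\mathbb E[\Delta\,Q_i(x_i)]\le r_{\max}q-cq^2,\qquad\mathbb E\Delta^2\le(r_{\max}+2q)^2\le2r_{\max}^2+8q^2.$$
Since $\|\phi_i\|_2\le1$ and $\eta\le c/8$,
$$\mathbb E\|w_{i+1}\|_2^2-\|w_i\|_2^2\le2\eta\,\mathbb E[\Delta Q_i(x_i)]+\eta^2\mathbb E\Delta^2\le\eta\Big(2r_{\max}q-cq^2+\frac{c\,r_{\max}^2}4\Big).$$
Using $2r_{\max}q\le cq^2/2+2r_{\max}^2/c$ and $c\le1$, the right side is at most
$$\eta\Big(-\frac{cq^2}2+\frac{5r_{\max}^2}{2c}\Big).$$
Take expectations, sum over $i<J$, drop $\mathbb E\|w_J\|_2^2\ge0$, and divide by $\eta cJ/2$. ∎

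## D Proof of Theorem 4

The hypothesis forces $n>16$.

**Short horizons.** If $H\le n-1$, use the deterministic path $0\to1\to\dots\to H$, started at $0$ and absorbed at $H$. Set $\phi(H-1)=\gamma/2$, $\phi(H)=1$, and $\phi=0$ elsewhere. Then $HA=-\gamma^2/4<0$.

**The construction for $H\ge n$.** Let
$$\ell=\lceil2\sqrt n\rceil-1,\qquad k=n-\ell-1\ge1,\qquad\theta=\frac\pi{\ell+1},\qquad\sigma=\sin\theta,\qquad a=\frac{1-\gamma}\gamma,\qquad p=\frac a{a+\sigma}.$$
Arrange $k$ slow states, $\ell$ fast states $z_1,\dots,z_\ell$ and a sink in a line. A slow state advances with probability $\vartheta$ and a fast state with probability $p$. Otherwise the chain stays put. Rollouts start at the first slow state. Every state can be reached by time $n-1\le H-1$, so $\xi$ has full support.

**Step 1: Visit counts.** As $\vartheta\to0$, the probability of having entered $z_1$ by time $t$ is $\vartheta^k\big(\binom tk+o(1)\big)$. Let $v_j(s)$ be the probability of being at $z_j$ exactly $s$ steps after entering $z_1$. The expected number of visits to $z_j$ at times $0,\dots,t$ is $\vartheta^k(U_j(t)+o(1))$, where
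$$U_j(t)=\sum_{s=0}^tv_j(s)\binom{t-s}k.$$
Put $D_j=U_j(H-1)$. This is positive, because $v_j(j-1)>0$ and $H-j\ge k$.

Let $\rho=H/(H-k)$. For $1\le t\le H$ we have $\binom tk\ge\rho\binom{t-1}k$, so $U_j(H)\ge\rho D_j$ for every $j$. For $j<\ell$, the dynamics give $U_{j+1}(H)=(1-p)D_{j+1}+pD_j$. Therefore
$$pD_j\ge(\rho-1+p)D_{j+1}.\tag{9}$$

**Step 2: The feature.** Set $\phi(z_j)=\sin(j\theta)/\sqrt{D_j}$, and $\phi=0$ elsewhere. Then
$$\lim_{\vartheta\to0}\frac{HA}{\vartheta^k}=(1-\gamma+\gamma p)\sum_{j=1}^\ell\sin^2(j\theta)-\gamma p\sum_{j=1}^{\ell-1}\sqrt{\frac{D_j}{D_{j+1}}}\,\sin(j\theta)\sin((j+1)\theta).$$
All these sines are positive, and
$$\sum_{j=1}^{\ell-1}\sin(j\theta)\sin((j+1)\theta)=\cos\theta\sum_{j=1}^\ell\sin^2(j\theta).$$
By (9) and the identity $1-\gamma+\gamma p=\gamma(a+p)$, the limit is negative provided that
$$(a+p)^2<(1-\sigma^2)\,p\,(\rho-1+p).\tag{10}$$

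**Step 3: Checking (10).** Since $a=p(a+\sigma)$, we have $a+p=p(1+a+\sigma)$, and (10) is equivalent to
$$\rho-1>\frac{a(2+a+\sigma)+p\sigma^2}{1-\sigma^2}.$$
Because $p\sigma\le a$, the numerator is at most $a(2+a+2\sigma)\le a(2+a)(1+\sigma)$. Also $a(2+a)=\gamma^{-2}-1$. It therefore suffices to show that
$$\rho-1>\frac{1-\gamma^2}{\gamma^2(1-\sigma)}.\tag{11}$$
Using $\sigma\le\theta$ and $n>16$,
$$k(1-\sigma)\ge n-(\ell+1)-\frac{\pi n}{\ell+1}\ge n-2\sqrt n-1-\frac\pi2\sqrt n\ge n-4\sqrt n>H(1-\gamma^2).$$
Thus $k/H>(1-\gamma^2)/(1-\sigma)$, and in particular $0<1-k/H<\gamma^2$. Since $\rho-1=\frac{k/H}{1-k/H}$, inequality (11) follows. Hence $A<0$ for all sufficiently small $\vartheta>0$. ∎

## E Proofs for Section 5

*Proof of Proposition 1.* (a) Each member satisfies (5) with $\varepsilon=n/H$, and (5) is preserved by averaging over members.

(b) Resampling produces the kernel $\bar P=\frac1N\sum_lP_l$. It factors as $\Phi\Psi$ through the $Nn$ pairs consisting of a member and one of its latent states. Let $M=\Psi\Phi$. For $k\ge1$, $\operatorname{tr}M^k=\operatorname{tr}\bar P^k$ is an average of traces of products $P_{l_1}\cdots P_{l_k}$. Each product is stochastic with rank at most $n$, so $\operatorname{tr}M^k\le n$. Lemma 5 with $h=H-1$ gives
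$$H\bar P^H\le Nn\,\bar P^H+n\sum_{t=1}^{H-1}\bar P^t.$$
This is (3) with $\varepsilon=n/(H-(N-1)n)$, which is below $1-\gamma^2$ for the stated horizons.

For $H\le N(n-1)$, take states $0,\dots,H$ and a sink. Split $\{0,\dots,H-1\}$ into $N$ blocks, possibly empty, of size at most $n-1$. Member $l$ moves each $t$ in block $l$ to $t+1$ and sends every other state to the sink. Its matrix has at most $n$ distinct rows, so it has $n$ latent states. Start at $0$, and set $\phi(H-1)=\gamma/(2N)$, $\phi(H)=1$, and $\phi=0$ elsewhere. Then $HA=-\gamma^2N^{-H-1}/4<0$. ∎

*Proof of Proposition 2.* Both counterexamples use the chain $y\to z\to\text{sink}$, with $\phi(y)=\gamma/2$, $\phi(z)=1$ and $\phi(\text{sink})=0$.

(a) Start at $y$ with any positive probability, and otherwise at the sink. Truncate after the transition out of $y$, and let all other rollouts run to an arbitrary cap. Only the pair $(y,z)$ contributes to $A$, so $A<0$.

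For the positive statement, let $\nu$ be the law of $x_\tau$, and let $o=\mathbb E\sum_{t<\tau}\delta_{x_t}$, where $\delta_x$ is the point mass at $x$. By the strong Markov property, the unnormalized law of the inputs is $o+\nu+\sum_{t=1}^{H-1}\nu P^t$. That of the targets is at most $o+\nu+\sum_{t=1}^H\nu P^t$. Both are normalized by $\mathbb E\tau+H$, so (4) gives (5).

(b) Let $\mu$ be the law of the real targets. The target law of the mixture is
$$\kappa\mu+\frac{1-\kappa}H\sum_{t=1}^H\mu P^t.$$
If $\kappa\le1/(H+1)$, then $\kappa\le(1-\kappa)/H$. By (4), the target law is then at most $\frac1{1-\varepsilon}\cdot\frac{1-\kappa}H\sum_{t=0}^{H-1}\mu P^t$, which gives (5).

For the counterexample, let the real pair be $(y,z)$, so that rollouts start at $z$. Then $A=-\kappa\gamma^2/4+(1-\kappa)/H$, which is negative when $H>4(1-\kappa)/(\gamma^2\kappa)$. ∎
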